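\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Level set and density estimation characterize manifolds with boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth $k$-dimensional manifold with boundary, the Gaussian kernel estimator converges to the density once it is divided by a boundary factor $\Phi(b(x)/h)$, and the uncorrected estimator has consistent level sets. We prove a converse. Let $P$ be any compactly supported distribution on $\R^d$ and let $0<\alpha<1$. Suppose that for some function $b$, positive almost everywhere, the corrected estimator converges uniformly to a positive continuous limit at the rate $(\log n/n)^{\alpha/(2\alpha+k)}$. Suppose also that the plug-in level sets are consistent. Then the support is a $\C^{1,\alpha/2}$ manifold with boundary, the boundary is flat to order $1+\alpha$ in the conormal direction, the density is $\C^\alpha$, and $b$ is asymptotic to the distance to the boundary. These conditions are also sufficient. For $k\le2$ the hypothesis on level sets is redundant. For $k=3$ it is not: we exhibit a cone without boundary on which every radial kernel behaves exactly as on a half-space. The main tool is a version with boundary of Preiss's rigidity theorem for uniform measures.
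\end{abstract}

\section{Introduction}

Statistical methods for data without a linear structure are now in wide use, for directions, shapes and covariance matrices among other examples. In high dimension they are usually justified by assuming that the observations lie on an unknown manifold of low dimension.

One of the basic problems is to estimate the level sets $L_f(\lambda)=\{x:f(x)\ge\lambda\}$ of the density; see \cite{polonik,tsybakov,cgr} for the Euclidean case. Kernel density estimators on manifolds without boundary are studied in \cite{pelletier,ozakin,bh}. When there is a boundary, part of the mass of the kernel is lost. Berry and Sauer \cite{bs} showed that the Gaussian estimator is then multiplied by an explicit factor, which depends on the distance to the boundary, and they used this to locate the boundary and remove the bias. Cholaquidis, Fraiman and Moreno \cite{cfm} proved that the uncorrected estimator converges uniformly away from the boundary, and that its level sets are consistent even when they reach the boundary. They assume a $\C^2$ manifold with $\C^2$ boundary and a $\C^4$ density. Minimax rates for the boundary itself are given in \cite{aal}.

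In all these results the manifold is a hypothesis. The estimator, however, uses only Euclidean distances and a number $k$, so it can be applied to any sample, and its stochastic error is understood for very general distributions \cite{kim}. It is therefore natural to ask for which distributions the conclusions of \cite{bs,cfm} hold. Is a manifold needed? If the estimator behaves as though there were a boundary, must there be one?

More precisely, let $P$ be an arbitrary distribution with compact support. We assume only that the corrected estimator converges uniformly at a Hölder rate, with an unspecified function $b$ in place of the distance to the boundary. We prove that, outside a closed null set $\Sigma$, the support is a manifold with boundary $\{b=0\}$, and we find the exact smoothness of the manifold, the boundary and the density. The set $\Sigma$ is empty for curves and surfaces. In general it is the set where the plug-in level sets have spurious points. This identifies the class of distributions on which the method works at a given rate, that is, its maxiset in the sense of \cite{kp}.

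The closest earlier results belong to geometric measure theory. A measure is called uniform if every ball centered on its support has the mass of a $k$-dimensional ball of the same radius. Marstrand \cite{marstrand} showed that $k$ must be an integer. Preiss \cite{preiss} showed that a uniform measure is flat if $k\le2$ or if it is nearly flat at infinity, and Kowalski and Preiss \cite{kowalski} studied a non-flat example with $k=3$. David, Kenig and Toro \cite{dkt} and Preiss, Tolsa and Toro \cite{ptt} proved that if the mass ratios converge at a Hölder rate $\alpha$, then the support is a $\C^{1,\beta}$ manifold off a closed null set, for some $\beta=\beta(\alpha)>0$. See \cite{lewis,tejeda} for singular points and anisotropic versions. The hypotheses of these regularity theorems exclude a boundary. With a boundary, the mass of a ball depends on its center through the unknown function $b$, so the limiting measures are no longer uniform and a new rigidity theorem is required.

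\section{Roadmap}

Section \ref{not} fixes the notation and defines the relevant class of manifolds with boundary. Section \ref{dens} contains the direct theorem for the density estimator, the rigidity theorem and the converse. In Section \ref{lev} we identify the singular set through the level sets and state the characterization in every dimension. Section \ref{ex} gives an example of a false boundary. The proofs are collected in the appendix.

\section{Notation and geometric framework}\label{not}

We write $\B(x,r)$ for the closed Euclidean ball, $\sigma_k$ for the volume of the unit ball of $\R^k$, $\mathcal H^k$ for Hausdorff measure and $\Phi$ for the standard normal distribution function. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(A,\emptyset)=\infty$ for $A\ne\emptyset$. If $\Pi$ is an orthogonal projection, $\Pi^\perp=\mathrm{Id}-\Pi$. Constants $c,C$ may change from line to line. Convergence of measures is vague convergence, for which we fix a metric.

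Throughout, $X_1,X_2,\dots$ are iid with law $P$, the support $S\subset\R^d$ of $P$ is compact, and $0<\alpha<1$. For $k>0$ and a measure $\nu$, put
$$K_h(x)=(2\pi h^2)^{-k/2}e^{-\|x\|^2/2h^2},\qquad f_h^\nu(x)=\int K_h(x-y)\,\nu(dy),\qquad f_h=f_h^P.$$

\begin{definition}\label{reg}
Let $k\le d$ be a positive integer. We say that $P$ is $\alpha$-regular at $x_0\in S$ if the following hold in a neighborhood of $x_0$.
\begin{enumerate}
\item After a rigid motion, $S$ is the graph of a $\C^{1,\alpha/2}$ map $\R^k\to\R^{d-k}$, taken over $\R^k$ or over a set $\{u_k\ge\theta(u_1,\dots,u_{k-1})\}$ with $\theta\in\C^{1,\alpha/2}$.
\item Let $\partial S$ be the boundary of this manifold, and let $\eta_x$ be the inward unit vector tangent to $S$ and normal to $\partial S$ at $x$. Then
$$|\langle\eta_x,y-x\rangle|\le C\|y-x\|^{1+\alpha},\qquad x,y\in\partial S.$$
\item $P$ has a positive $\C^\alpha$ density with respect to $\mathcal H^k$ on $S$.
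\end{enumerate}
\end{definition}

Condition 2 allows the boundary to bend with the manifold, with exponent $\alpha/2$, but it requires exponent $\alpha$ for bending within the manifold. When $k=d$ it says that $S$ is a $\C^{1,\alpha}$ domain. Conditions 1 and 2 hold for the manifolds considered in \cite{cfm}.

\section{Density estimation}\label{dens}

Let $h_n=(\log n/n)^{1/(2\alpha+k)}$ and
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad x\in\R^d.$$
Up to a factor $\sqrt2$ in the bandwidth, this is the estimator of \cite{cfm}. The estimator of \cite{bs} is $\hat f_n(x)/\Phi(b(x)/h_n)$, where $b(x)$ is the distance to the boundary. The following condition makes sense for every $P$ and every real $k>0$.

\medskip\noindent\textbf{Condition $(C_\alpha)$.} There are a continuous function $f:S\to(0,\infty)$ and a function $b:S\to[0,\infty]$, positive outside a $P$-null set, such that
$$\sup_{x\in S}\Big|\frac{\hat f_n(x)}{\Phi(b(x)/h_n)}-f(x)\Big|=O\Big(\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+k)}\Big)\quad a.s.$$

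No regularity and no geometric meaning is assumed for $b$. Its positivity is a normalization: without it, the pair $(f,\infty)$ could be replaced by $(2f,0)$.

\begin{theorem}\label{direct}
If $P$ is $\alpha$-regular at every point of $S$, then $(C_\alpha)$ holds with $f$ the density of $P$ and $b(x)=\dist(x,\partial S)$.
\end{theorem}

For the converse we first need to understand the measures for which the correction is exact.

\begin{definition}
Let $k\le d$ be a positive integer. A measure $\nu$ on $\R^d$ is half-uniform if there is a function $b:\supp\nu\to[0,\infty]$ such that $f_h^\nu(x)=\Phi(b(x)/h)$ for all $x\in\supp\nu$ and $h>0$.
\end{definition}

By uniqueness of Laplace transforms, this means that $\nu(\B(x,r))$ is the volume cut from a half-space of $\R^k$ by a ball of radius $r$ centered at depth $b(x)$. Uniform measures are the case $b\equiv\infty$.

Let $\mathscr U$ be the set of half-uniform measures with $0\in\supp\nu$. Let $\mathscr D\subset\mathscr U$ consist of those with $b\equiv0$, which are uniform measures multiplied by $1/2$. Let $\mathscr F\subset\mathscr U$ consist of the \emph{flat} ones, namely $\mathcal H^k$ on a $k$-plane or on a closed half of a $k$-plane. A \emph{blow-down} of $\nu$ is a limit of $R_j^{-k}\nu(R_j\,\cdot)$ with $R_j\to\infty$.

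\begin{theorem}\label{rigid}
There is $\delta_0=\delta_0(k,d)>0$ such that $\nu\in\mathscr U\setminus\mathscr D$ is flat in each of the following cases:
\begin{enumerate}
\item $k\le2$;
\item some blow-down of $\nu$ is within distance $\delta_0$ of $\mathscr F$;
\item $f_h^\nu\le1$ on $\R^d$ for all $h>0$.
\end{enumerate}
\end{theorem}

For $b\equiv\infty$, cases 1 and 2 are due to Preiss \cite{preiss}; see also \cite{delellis}. We use his idea of expanding Gaussian integrals at infinity. Our argument also applies to the linearized equation, and this is what gives the exact exponents in the next result.

\begin{theorem}\label{converse}
Assume $(C_\alpha)$ for some real $k>0$. Then $k$ is an integer, $k\le d$, and there is a closed set $\Sigma\subset S$ with $P(\Sigma)=0$ such that:
\begin{enumerate}
\item $P$ is $\alpha$-regular, with density $f$, exactly at the points of $S\setminus\Sigma$;
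\item the boundary of the manifold $S\setminus\Sigma$ is $\{b=0\}\setminus\Sigma$, and near each of its points
$$b(x)=\dist(x,\partial S)+O\big(\dist(x,\partial S)^{1+\alpha}\big);$$
\item $\Sigma=\emptyset$ if $k\le2$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{direct}, none of the exponents in point 1 can be improved. Even in the smooth case, the bias of the corrected estimator at the boundary is in general of order $h$ \cite{bs}. The range $0<\alpha<1$ thus covers all power rates below saturation. We do not treat the endpoint $\alpha=1$.
\end{remark}

\section{Level set estimation}\label{lev}

Let $L_f(\lambda)=\{x\in S:f(x)\ge\lambda\}$. Since $S$ is unknown, we take the plug-in estimator in the ambient space, with no boundary correction:
$$\hat L_n(\lambda)=\{x\in\R^d:\hat f_n(x)\ge\lambda\}.$$
Call $x\in\R^d$ \emph{spurious} if, for some $\lambda>0$, we have $x\notin L_f(\lambda)$ and $\liminf_n\dist(x,\hat L_n(\lambda))=0$.

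\begin{theorem}\label{spur}
Under $(C_\alpha)$, with probability one the set of spurious points is $\Sigma$.
\end{theorem}

We arrive at the main result.

\begin{theorem}\label{main}
Let $P$ be a distribution on $\R^d$ with compact support $S$, let $k>0$ and let $0<\alpha<1$. The following are equivalent.
\begin{enumerate}
\item $(C_\alpha)$ holds and, for all but countably many $\lambda>0$, $d_H(\hat L_n(\lambda),L_f(\lambda))\to0$ a.s.
\item $k$ is an integer, $S$ is a $k$-dimensional manifold with possibly empty boundary, and $P$ is $\alpha$-regular at every point of $S$.
\end{enumerate}
If $k\le2$, both are equivalent to $(C_\alpha)$ alone.
\end{theorem}

\section{An example: a false boundary}\label{ex}

Let $\Lambda=\{x\in\R^4:x_4=(x_1^2+x_2^2+x_3^2)^{1/2}\}$. This is one sheet of the cone of Kowalski and Preiss \cite{kowalski}. It is homeomorphic to $\R^3$, so it has no boundary.

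\begin{proposition}\label{cone}
The measure $\mathcal H^3$ on $\Lambda$ is half-uniform, with $b(x)=\|x\|$. The uniform distribution on $\Lambda\cap\{x_4\le1\}$ satisfies $(C_\alpha)$ for $k=3$ and every $\alpha\in(0,1)$, with $b(0)=0$ and $\Sigma=\{0\}$.
\end{proposition}

Thus the distances from any point of $\Lambda$ are distributed exactly as in a half-space, and a boundary detector based on their distribution finds a boundary at the vertex. By Theorem \ref{spur} the level sets reveal the difference: at levels slightly above the constant density, they accumulate at the vertex. In particular, the bound $k\le2$ in Theorems \ref{rigid}, \ref{converse} and \ref{main} is optimal.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two elementary facts repeatedly.

\smallskip\noindent(F1) Suppose that $0\in\supp\nu_j$, that $\nu_j(\B(x,r))\le Cr^k$ for all $x$ and $r$, and that $\nu_j(\B(x,r))\ge cr^k$ for $x\in\supp\nu_j$ and $r\le r_j$, where $r_j\to\infty$. Then a subsequence converges. Along it, the supports converge locally in the Hausdorff sense, and $f_h^{\nu_j}(x)$ converges locally uniformly in $(x,h)$, with all derivatives. In particular $\mathscr U$, $\mathscr F$ and $\mathscr D$ are compact.

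\smallskip\noindent(F2) A finite-dimensional space of functions on a set is closed under pointwise limits, and within it pointwise convergence is convergence in norm.

\begin{lemma}\label{bias}
For $f$ and $b$ as in $(C_\alpha)$, the almost sure bound in that condition is equivalent to
\begin{equation}\label{B}
\sup_{x\in S}|f_h(x)-f(x)\Phi(b(x)/h)|\le Ch^\alpha,\qquad0<h\le1.
\end{equation}
If it holds, then $cr^k\le P(\B(x,r))\le Cr^k$ for $x\in S$ and $r\le1$, $\|\nabla^if_h\|\le C_ih^{-i}$ on $\R^d$, and $\sup_{\R^d}|\hat f_n-f_{h_n}|=O(h_n^\alpha)$ a.s.
\end{lemma}

\begin{proof}
Recall that $1/2\le\Phi(b/h)\le1$. Under $(C_\alpha)$ there is a constant $C$ such that, for every large $n$, $\sup_S|\hat f_n-f\Phi(b/h_n)|\le Ch_n^\alpha$ with probability at least $1/2$. For each $x$, Chebyshev's inequality gives $|\hat f_n(x)-f_{h_n}(x)|\le2(f_{h_n}(x)/nh_n^k)^{1/2}$ with probability at least $3/4$. The two events intersect. So $f_{h_n}$ is uniformly bounded on $S$, and \eqref{B} holds for $h=h_n$. It extends to all $h$ because $h^kf_h$ increases with $h$, $h_{n+1}/h_n=1-O(1/n)$, and $t\Phi'(t)$ is bounded.

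Now assume \eqref{B}. The upper mass bound follows from $P(\B(x,r))\le Cr^kf_r(x)$. It extends to all centers and radii, and gives the derivative bounds. For a large fixed $R$, it also shows that the complement of $\B(x,r)$ contributes less than $\min f/4$ to $f_{r/R}(x)$, which gives the lower mass bound.

The variables $K_h(x-X_i)$ are bounded by $h^{-k}$, have variance $O(h^{-k})$, and are $O(h^{-k-1})$-Lipschitz in $x$. Bernstein's inequality on a grid of polynomial size and the Borel--Cantelli lemma bound $|\hat f_n-f_{h_n}|$ by $C(\log n/nh_n^k)^{1/2}=Ch_n^\alpha$ on $\{\dist(\cdot,S)\le1\}$. Elsewhere both functions are exponentially small. This proves the last claim, and with it $(C_\alpha)$.
\end{proof}

\medskip\noindent\textit{Proof of Theorem \ref{direct}}

We check \eqref{B}. In a ball of fixed radius about $x\in S$, the set $S-x$ is the graph of a map $\varphi$ over a subset $D_x$ of the tangent space, with $\|\varphi(u)\|\le C\|u\|^{1+\alpha/2}$ and $\|\nabla\varphi(u)\|\le C\|u\|^{\alpha/2}$. The area element is $1+O(\|u\|^\alpha)$, the density is $f(x)+O(\|u\|^\alpha)$, and the squared distance to $x$ is $\|u\|^2+O(\|u\|^{2+\alpha})$. Hence
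$$f_h(x)=f(x)\int_{D_x}K_h(u)\,du+O(h^\alpha).$$
This suffices when $b=b(x)$ is bounded below.

Let $b$ be small and let $y\in\partial S$ be nearest to $x$. The vector $x-y$ is orthogonal to $\partial S$ at $y$, and its component normal to $S$ is $O(b^{1+\alpha/2})$. Therefore
\begin{equation}\label{foot}
\langle x-y,\eta_y\rangle=b+O(b^{1+\alpha}).
\end{equation}
The component of $\eta_y$ normal to $S$ at $x$ is $O(b^{\alpha/2})$. So its tangential component is $(1+O(b^\alpha))\eta$, with $\eta$ a unit vector. For $p=x+u+\varphi(u)$ we get
$$\langle p-y,\eta_y\rangle=b+\langle u,\eta\rangle+O\big((b+\|u\|)^{1+\alpha}\big).$$
By condition 2 of Definition \ref{reg}, in a small fixed ball $\partial D_x$ lies in the strip $|b+\langle u,\eta\rangle|\le C(b+\|u\|)^{1+\alpha}$.

The rest of this ball consists of two convex sets. Since $\partial S$ is uniformly $\C^1$, one lies inside $D_x$ and the other outside. On the strip $b\le2\|u\|$, so the part of the strip with $\|u\|\le R$ has volume $O(R^{k+\alpha})$. The integral of $K_h$ over the strip is thus $O(h^\alpha)$. We may therefore replace $D_x$ by the half-space $\{b+\langle u,\eta\rangle\ge0\}$, over which the integral is $\Phi(b/h)$. \qed

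\bigskip
The next lemma serves for both the rigidity theorem and its linearization. From now on $s=h^2$, and $G_s$ is the $N(0,s\,\mathrm{Id})$ density on $\R^k$. For $H=\R^k$ or $H=\{x_k\ge0\}$, put
$$I(x,s)=\int_HG_s(x-y)\,dy,\qquad J=\partial I/\partial x_k.$$
Thus $J=0$ in the first case, and $J=(2\pi s)^{-1/2}e^{-x_k^2/2s}$ in the second. Norms of tensors are Hilbert--Schmidt norms.

\begin{lemma}\label{key}
Let $m$ be a measure on $\R^k\times\R^l$, $l\ge0$, whose support $T$ contains a point $(0,z_0)$. Let $\psi(u)=u$ or $\psi(u)=1-e^{-u}$, and put
$$\Psi_s(x,z)=2s\int G_s(x-x')\,\psi\Big(\frac{\|z-z'\|^2}{2s}\Big)\,m(dx',dz').$$
Assume the following.
\begin{itemize}
\item[(a)] The first marginal $w$ satisfies $w(\B(0,R))\le CR^k$ for $R\ge1$. As $R\to\infty$, $R^{-k}w(R\,\cdot)$ converges to a positive multiple of Lebesgue measure on $H$.
\item[(b)] On $T$, $\|z\|^2=q(x)$ for a polynomial $q$ of degree $\gamma\in\{0,1,2\}$, with $\gamma\le1$ if $\psi$ is not linear (we set $\gamma=0$ if $q=0$). No nonzero linear function of $z$ agrees on $T$ with an affine function of $x$.
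\item[(c)] There are $v\in\R^l$, a number $\kappa$ which is $0$ if $H\ne\R^k$, and a smooth function $W$, such that
\begin{equation}\label{eq}
\Psi_s(x,z)+2s\langle v,z\rangle J(x,s)=2sW(x,s)\qquad\text{on }T,\ s\ge1.
\end{equation}
As $s\to\infty$, $\nabla^iW=O(s^{(1-i)/2})$ for $i\ge1$, locally uniformly in $x$, and $(\partial_s-\frac12\Delta)W(0,s)=\kappa s^{-3/2}+o(s^{-2})$.
\end{itemize}
If $\gamma\le1$, then $l=0$ and $\kappa=0$. If $\gamma=2$, there are a matrix $B$ and a vector $c$ such that $\|z-Bx-c\|^2$ is an affine function of $x$ on $T$.
\end{lemma}

\begin{proof}
By (a), a polynomial in $x$ which is $o(\|x\|^i)$ on $T$ has degree less than $i$.

Consider $s^{-k/2}$ times the image of $m$ under $(x,z)\mapsto(s^{-1/2}x,s^{-\gamma/4}z)$. Every sequence $s\to\infty$ has a subsequence along which these measures converge to some $\bar m$. On its support $\|\zeta\|^2=q_\gamma(\xi)$, where $q_\gamma$ is the leading part of $q$. Moreover
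\begin{equation}\label{resc}
s^{-\gamma/2}\Psi_{s\tau}(s^{1/2}\xi,s^{\gamma/4}\zeta)\to F(\xi,\zeta,\tau):=\int G_\tau(\xi-\xi')\|\zeta-\zeta'\|^2\,d\bar m
\end{equation}
locally uniformly, with all derivatives.

Let $\iota=\int G_1(\xi)\,d\bar m$, let $(X,Z)$ have law $\iota^{-1}G_1(\xi)\bar m$, and put $N=\E\|Z\|^2$. The vector $X$ is standard normal conditioned on $H$. So even functions of $X$ have their usual Gaussian expectations.

\emph{The linear term, for $\gamma\le1$.} By \eqref{resc} and Taylor's formula, for fixed $(x,z)\in T$ and $s\to\infty$,
$$\Psi_s(x,z)=\iota q(x)+\langle u_s,z\rangle+(\text{an affine function of }x)+o(1),$$
where $u_s=\nabla_z\Psi_s(0,0)=O(s^{\gamma/4})$. Also $2sW$ is a cubic polynomial in $x$ up to $o(1)$, and $sJ(x,s)=sJ(0,s)+o(1)$. Since $z$ grows sublinearly, (b) shows that its coordinates are linearly independent on $T$ modulo polynomials in $x$. By (F2), $u_s+2sJ(0,s)v\to0$.

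If $J\ne0$, then $sJ(0,s)$ has order $s^{1/2}$, which forces $v=0$. Hence the $J$-term in \eqref{eq} is absent and $u_s\to0$. For $\gamma=0$ this gives $\nabla_\zeta F(0,0,\tau)=0$ for all $\tau$, and in particular $\E Z=0$.

\emph{The terms of weight two.} Fix a subsequence as in \eqref{resc}. Give $x$ weight $1$ and $z$ weight $\gamma/2$. Let $F_2$ be the part of weight $2$ in the Taylor series of $F(\cdot,\cdot,1)$ at the origin. Let $\mathcal N$ be spanned by the monomials of weight less than $2$ and degree at most $5$. Its elements are $o(\|x\|^2)$ on $T$. For fixed $(x,z)$, the left side of \eqref{eq}, multiplied by $s^{1-\gamma/2}$, equals
$$F_2(x,z)+(\text{an element of }\mathcal N)+o(1).$$
For $\gamma=1,2$ this is Taylor's formula in \eqref{resc}. For $\gamma=0$, expand to second order in $x$ only, and note that $\Psi_s(0,z)$ and $\nabla_x\Psi_s(0,z)$ are polynomials of degree at most $4$ in $z$, up to $O(s^{-2})$.

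The right side, multiplied by the same factor, equals its Taylor polynomial of degree $5$ in $x$, up to $o(1)$. The monomials in $x$ of degrees $2$ to $5$ are linearly independent on $T$ modulo $\mathcal N$. By (F2) their coefficients converge, and the limiting polynomial $A$ satisfies
\begin{equation}\label{rel}
F_2-A\in\mathcal N\quad\text{as functions on }T.
\end{equation}
Since $F_2=O(1+\|x\|^2)$ on $T$, $A$ is a quadratic form. Rescaling \eqref{rel} gives $F_2(X,Z)=A(X)$ a.s. Therefore
\begin{equation}\label{lap}
\E F_2(X,Z)=\lim s^{2-\gamma/2}\Delta W(0,s).
\end{equation}

Next evaluate \eqref{eq} at $(0,z_0)$. By \eqref{resc}, the function $2s^{1-\gamma/2}W(0,s\tau)$ converges, with its derivative in $\tau$, to $\iota N\tau^{\gamma/2-1}$ if $\gamma\ge1$ and to $2\iota N/\tau$ if $\gamma=0$. On the other hand, (c) gives
$$s^{2-\gamma/2}(2\partial_s-\Delta)W(0,s)=2\kappa s^{(1-\gamma)/2}+o(1).$$
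The left side converges, so $\kappa=0$ when $\gamma=0$. When $\gamma=1$, the nonzero linear form $q_1$ is nonnegative on $H$, so $H\ne\R^k$ and again $\kappa=0$. In all cases the right side tends to $0$, and \eqref{lap} becomes
\begin{equation}\label{three}
\E F_2(X,Z)=0,\quad-\iota N/2,\quad-2\iota N\qquad\text{for }\gamma=2,1,0\text{ respectively}.
\end{equation}

\emph{Conclusion.} We now compute $F_2$ from its definition. Let $F_2^0(\xi)$ be the quadratic Taylor term of $F(\xi,0,1)$. The function $F(\xi,0,\tau)$ solves the heat equation and equals $\iota N\tau^{\gamma/2}$ at $\xi=0$. Hence $\E F_2^0(X)=\iota N\gamma/2$.

If $\gamma=1$, then $F_2=\iota\|\zeta\|^2\langle\E X,\xi\rangle+F_2^0$. The first term is nonnegative on $H$ and $N>0$, so $\E F_2>0$. This contradicts \eqref{three}.

If $\gamma=0$, let $M=\E[Z\otimes(XX^\top-\mathrm{Id})]$. Since $\|Z\|$ is constant and $\E XX^\top=\mathrm{Id}$, we have $F_2=-\iota\langle\zeta,M(\xi,\xi)\rangle$. As $\E Z=0$, \eqref{three} gives $\|M\|^2=2N$. For $Y=\frac12(M(X,X)-\tr M)$ we have $\E\|Y\|^2=\E\langle Y,Z\rangle=\|M\|^2/2=N$. Hence $Z=Y$ a.s. The polynomial $Y$ is then bounded on $H$, so $M=0$ and $N=0$. Thus $z=0$ on $T$, and $l=0$ by (b).

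If $\gamma=2$, let $B=\E ZX^\top$. Then $F_2=\iota\|\zeta\|^2-2\iota\langle\zeta,B\xi\rangle+F_2^0$, and \eqref{three} reads $2\iota\,\E\|Z-BX\|^2=0$. By \eqref{rel}, on $T$ the function $\langle z,Bx\rangle$ is a quadratic polynomial in $x$ plus a linear function of $z$. Completing the square, $\|z-Bx-c\|^2$ is a polynomial of degree at most $2$ in $x$, for some $c$. Its quadratic part vanishes because $Z=BX$.
\end{proof}

\medskip\noindent\textit{Proof of Theorem \ref{rigid}}

\emph{Step 1: identities for a blow-down.} Let $\bar\nu$ be a blow-down along $R_j$. Since $|f_h^\nu(x)-f_h^\nu(0)|\le C\|x\|/h$, letting $h\to\infty$ shows that $b$ is everywhere infinite or everywhere finite. In the second case, the limit of $R_j(f^\nu_{R_j}(x)-f^\nu_{R_j}(0))$ gives
$$b(x)=b(0)+\langle a,x\rangle\quad\text{on }\supp\nu,\qquad a=\sqrt{2\pi}\,\nabla f_1^{\bar\nu}(0).$$
We use this formula to extend $b$ to $\R^d$. Put $\Theta=1$ in the first case and $\Theta(\xi)=\Phi(\langle a,\xi\rangle)$ in the second.

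The functions $D_j(\xi)=f^\nu_{R_j}(R_j\xi)-\Phi(b(R_j\xi)/R_j)$ converge, with all derivatives, to the entire function $D=f_1^{\bar\nu}-\Theta$. For $x\in\supp\nu$ we have $R_j^iD_j(x/R_j)=0$. Let $D^{(i)}$ be the homogeneous part of $D$ of degree $i$. Taylor's formula and (F2) give
\begin{equation}\label{hom}
D^{(i)}\text{ agrees on }\supp\nu\text{ with a polynomial of degree less than }i.
\end{equation}
So every $D^{(i)}$ vanishes on $\supp\bar\nu$, and $D(t\xi)=0$ for all $\xi\in\supp\bar\nu$ and $t\in\R$.

Let $Y$ have law proportional to $K_1\bar\nu$. Adding the identities for $t$ and $-t$ gives
\begin{equation}\label{cosh}
\E\cosh(t\langle\xi,Y\rangle)=e^{t^2\|\xi\|^2/2},\qquad\xi\in\supp\bar\nu.
\end{equation}
Also $\bar\nu(\B(0,r))$ is proportional to $r^k$, so $\|Y\|^2$ has law $\chi^2_k$. Thus $M=\E YY^\top$ has trace $k$, and $\langle M\xi,\xi\rangle=\|\xi\|^2$ on $\supp\bar\nu$.

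\emph{Step 2: if $M$ has rank at most $k$, then $\nu$ is flat.} Choose coordinates $(x,z)\in\R^k\times\R^{d-k}$ in which $\bar\nu$ is carried by $\R^k$. Then $a\in\R^k$. By the upper mass bound, $\supp\bar\nu$ has positive Lebesgue measure in $\R^k$. So $G_1*\bar\nu=\Theta$ on all of $\R^k$ by analyticity, and this determines $\bar\nu$.

If $b\equiv\infty$, then $\bar\nu$ is Lebesgue measure. Suppose that $b$ is finite. We cannot have $\|a\|>1$, since $G_1*\bar\nu(x)\ge ce^{-\|x\|^2/2-\|x\|}$. If $0<\|a\|<1$, then $\bar\nu$ has the positive density $\Phi(\langle a,x\rangle/\sqrt{1-\|a\|^2})$, whereas $b\ge0$ forces $\langle a,x\rangle\ge0$ on its support. Two possibilities remain. Either $a=0$ and $\bar\nu$ is one half of Lebesgue measure, or, after a rotation, $a=e_k$ and $\bar\nu$ is Lebesgue measure on $\{x_k\ge0\}$.

In all cases $D(x,z)=\Theta(x)(e^{-\|z\|^2/2}-1)$. By \eqref{hom} with $i=2$, after a translation in $z$, $\|z\|^2$ is an affine function of $x$ on $\supp\nu$. Hence every blow-down is carried by $\R^k$. The identity $G_1*\bar\nu=\Theta$ then holds for each of them with the same $a$, so they all coincide.

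Replace $\R^{d-k}$ by the affine hull of the values of $z$, with its origin at the point nearest to the old origin. This changes $\|z\|^2$ by a constant. Now (a) and (b) of Lemma \ref{key} hold for $m=\nu$. Condition (c) holds with $\psi(u)=1-e^{-u}$, $v=0$ and
$$W(x,s)=G_s*w(x)-\Phi(b(x)/\sqrt s).$$
This function solves the heat equation if $b\equiv\infty$ or $a=e_k$, while $\kappa=b(0)/(2\sqrt{2\pi})$ if $a=0$. The lemma shows that $\nu$ is carried by a $k$-plane and that $\kappa=0$. If $a=0$ this means $\nu\in\mathscr D$, which is excluded. Otherwise $f_1^\nu=\Phi(b)$ on the whole plane by analyticity, and $\nu$ is flat.

\emph{Step 3: cases 1 and 2.} The linear algebra is as in the case without boundary \cite{preiss,delellis}. If $k=1$, some unit vector satisfies $\langle M\xi,\xi\rangle=1=\tr M$, so $M$ has rank $1$.

If $k=2$, fix $\xi\ne0$ in $\supp\bar\nu$. By \eqref{cosh}, $\mathbb P(|\langle\xi,Y\rangle|\le t)\ge ct$ for small $t$, while $\mathbb P(\|Y\|\le t^{2/3})\le Ct^{4/3}$. So the support contains directions arbitrarily close to orthogonal to $\xi$. In the limit we obtain orthonormal $u_1,u_2$ with $\langle Mu_i,u_i\rangle=1$, and $M$ has rank $2$.

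In case 2, use a basis of eigenvectors of $M$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. The support of a measure in $\mathscr F$ contains $u$ or $-u$ for every vector $u$ of its plane. By compactness, if $\delta_0$ is small, $\supp\bar\nu$ contains a point $\xi$ as close as we wish to the $k$-th eigenvector or its opposite. Suppose $\mu_k<1$. Since $\tr M=k$, we have $\mu_1-1\le(k-1)(1-\mu_k)$, and therefore
$$0=\sum_i(\mu_i-1)\xi_i^2\le(1-\mu_k)\Big((k-1)\sum_{i<k}\xi_i^2-\xi_k^2\Big)<0.$$
So $\mu_k\ge1$, and $M$ has rank $k$.

\emph{Step 4: case 3.} If $b\equiv\infty$, then $f_1^{\bar\nu}$ has a maximum at $0$, so $M\le\mathrm{Id}$. Then $M\xi=\xi$ on $\supp\bar\nu$, so $M$ is a projection of trace $k$, and Step 2 applies.

Now let $b$ be finite, and fix $x\in\supp\nu$ with $b(x)>0$. For a small $c_0>0$ put $r=e^{-c_0/h^2}$. For $y\in\supp\nu$ near $x$ and $h$ small, $1-f_h^\nu(y)\le r^4$. As $f_h^\nu\le1$ and $\|\nabla^2f_h^\nu\|\le Ch^{-2}$, it follows that $\|\nabla f_h^\nu(y)\|\le Cr^2/h$.

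Every limit of $r^{-k}\nu(x+r\,\cdot)$ as $r\to0$ is uniform and falls under case 3, so it is flat. Hence there are $y_1,\dots,y_k\in\supp\nu$ such that the vectors $(y_i-x)/r$ are nearly orthonormal. Let $\Pi_h$ project onto their span. Taylor's formula for the gradient gives $\|\nabla^2f_h^\nu(x)\Pi_h\|\le Cr/h^3$. Since $\partial_hf_h^\nu(x)\le0$,
$$h^{-2}\int\|\Pi_h^\perp(y-x)\|^2K_h(y-x)\,\nu(dy)=h\,\partial_hf_h^\nu(x)-h^2\tr\big(\Pi_h\nabla^2f_h^\nu(x)\big)\le Cr/h.$$
Letting $h\to0$ along a subsequence shows that, in $\B(x,\sqrt{c_0})$, $\nu$ is carried by a $k$-plane $V$. Small balls of radius $t$ centered on the support have mass $\sigma_kt^k$, so near $x$ the measure $\nu$ is Lebesgue measure on $V$.

This applies at every point of the support where $b>0$. By connectedness, $\nu$ dominates Lebesgue measure on $V^+=V\cap\{b>0\}$. We cannot have $V^+=V$, because $f_h^\nu(x)<1$. At a point of the edge of $V^+$ we have $f_h^\nu=1/2$, which is the contribution of $V^+$ alone. So $\nu$ has no other mass. \qed

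\bigskip
We next prove the linearized form of Theorem \ref{rigid}.

\begin{lemma}\label{liou}
Let $\varphi:H\to\R^l$ be continuous, with $\|\varphi(x)\|\le C(1+\|x\|)^{1+\alpha/2}$, and put
$$Q_\varphi(x,s)=\frac1{2s}\int_HG_s(x-y)\|\varphi(x)-\varphi(y)\|^2dy.$$
Let $W$ solve $\partial_sW=\frac12\Delta W$ on $\R^k\times(0,\infty)$, with $\nabla^iW=O(s^{(\alpha-i)/2})$ as $s\to\infty$ for every $i$, locally uniformly in $x$. Suppose that, for some functions $g$ and $\beta$,
\begin{equation}\label{lin}
W(x,s)-Q_\varphi(x,s)=g(x)I(x,s)+\beta(x)J(x,s),\qquad x\in H,\ s>0.
\end{equation}
Then $g$ is constant and $\varphi$ is affine. If $H\ne\R^k$, then $\beta$ is affine and $\partial_k\beta=\frac12\|\partial_k\varphi\|^2$.
\end{lemma}

\begin{proof}
If $H=\R^k$ we take $\beta=0$. Write $2sQ_\varphi=\|\varphi\|^2I-2\langle\varphi,U_\varphi\rangle+N_\varphi$, where $U_\varphi=G_s*(\varphi1_H)$ and $N_\varphi=G_s*(\|\varphi\|^21_H)$. For bounded $x$,
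$$\nabla^iU_\varphi=O(s^{(1+\alpha/2-i)/2}),\qquad\nabla^iN_\varphi=O(s^{(2+\alpha-i)/2}).$$
We let $s\to\infty$ in \eqref{lin} three times, using Taylor's formula, (F2) and $\alpha<1$.
\begin{itemize}
\item The equation itself shows that $g$ is constant. We absorb $gI$ in $W$.
\item Multiplied by $\sqrt s$, it shows that $\beta(x)=\beta_0(x)+\langle v,\varphi(x)\rangle$ with $\beta_0$ affine.
\item Multiplied by $s$, it shows that $\|\varphi(x)\|^2-2\langle\varphi(x),Bx+c\rangle$ is a polynomial of degree at most $2$, for some $B$ and $c$.
\end{itemize}
If $\varphi=\tilde\varphi+Bx+c$, a direct computation gives
\begin{equation}\label{shear}
Q_\varphi=Q_{\tilde\varphi}+\langle B,\nabla U_{\tilde\varphi}\rangle+\tfrac12\|B\|^2I-\big(\langle\tilde\varphi,Be_k\rangle+\tfrac12\|Be_k\|^2x_k\big)J.
\end{equation}
So subtracting an affine map from $\varphi$ preserves the hypotheses and the form of $\beta$.

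First subtract and discard the affine components of $\varphi$, so that no nonzero linear function of $\varphi$ is affine. Then subtract an affine map so that $\|\varphi\|^2$ is a polynomial of degree at most $2$. Apply Lemma \ref{key} to Lebesgue measure on $H$ lifted to the graph of $\varphi$, with $\psi(u)=u$ and with $W-\beta_0J$ in place of $W$. This function satisfies the heat equation at $x=0$, because $J$ and $x_iJ$ for $i<k$ are solutions and $x_kJ$ is odd in $x_k$. If $\gamma=2$, subtract the affine map given by the lemma and apply it again. We obtain $l=0$, so the original $\varphi$ is affine.

Now $\beta$ is affine. By \eqref{lin} and by \eqref{shear} with $\tilde\varphi=0$, the function $(\partial_k\beta-\frac12\|\partial_k\varphi\|^2)x_kJ$ solves the heat equation on $H$. For $H\ne\R^k$ the function $x_kJ$ does not, so the coefficient is zero.
\end{proof}

\medskip\noindent\textit{Proof of Theorem \ref{converse}}

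\emph{Step 1: the singular set.} Put $\nu_{x,h}=P(x+h\,\cdot)/(f(x)h^k)$. A \emph{blow-up} is a limit $\nu$ of $\nu_{x_j,h_j}$ with $x_j\in S$ and $h_j\to0$. Suppose that $x_j+h_jp_j\in S$ and $p_j\to p$. By \eqref{B}, (F1) and the continuity of $f$,
\begin{equation}\label{bconv}
b(x_j+h_jp_j)/h_j\to b^\nu(p)\in[0,\infty],\qquad f_h^\nu(p)=\Phi(b^\nu(p)/h)\ \text{ for all }h.
\end{equation}
At a fixed point $x$ with $b(x)>0$, all blow-ups are therefore uniform. So $r^{-k}P(\B(x,r))$ has a positive finite limit for $P$-almost every $x$. Under this condition $k$ is an integer, $k\le d$ \cite{marstrand}, and at almost every point the blow-ups are multiples of $\mathcal H^k$ on a $k$-plane \cite{preiss}.

By \eqref{bconv} all blow-ups belong to $\mathscr U$. Let $\delta(x,h)$ be the distance from $\nu_{x,h}$ to $\mathscr F$, which is continuous in $(x,h)$. Define
$$\Sigma=\{x\in S:\liminf_{h\to0}\delta(x,h)>0\}.$$
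We have just seen that $P(\Sigma)=0$. Decrease $\delta_0$ so that it is smaller than the distance between $\mathscr F$ and $\mathscr D$.

We use a continuity argument in the scale, as in \cite{ptt}. We claim that if $h'$ and $\delta(x,h')$ are small enough, then $\delta(x,h)<\delta_0$ for all $h\le h'$. Otherwise there are $x_j$ and $h_j<h_j'\to0$ such that $\delta(x_j,h_j')\to0$, $\delta(x_j,h_j)=\delta_0$, and $\delta(x_j,\cdot)\le\delta_0$ on $[h_j,h_j']$. A limit $\nu$ of $\nu_{x_j,h_j}$ lies outside $\mathscr F\cup\mathscr D$. If $h_j'/h_j$ is bounded, a dilate of $\nu$ is flat, which is impossible. If it is unbounded, Theorem \ref{rigid}(2) gives a contradiction. This proves the claim.

If $x_0\notin\Sigma$, the claim gives $\delta(x,h)<\delta_0$ for all $x$ near $x_0$ and all small $h$. By Theorem \ref{rigid}(2), all blow-ups centered near $x_0$ are flat. Hence $\Sigma$ is closed, and $\delta(x,h)\to0$ locally uniformly on $S\setminus\Sigma$. We also have:
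\begin{equation}\label{crit}
\text{if all blow-ups with }x_j\to x\text{ lie in }\mathscr F\cup\mathscr D,\text{ then }x\notin\Sigma.
\end{equation}
Indeed, take disjoint closed neighborhoods of $\mathscr F$ and $\mathscr D$. For $y$ near $x$ and $h$ small, $\nu_{y,h}$ lies in one of them, and by continuity the choice does not depend on $h$. If $b(y)>0$ it is the neighborhood of $\mathscr F$. Such points $y$ are dense in $S$, so the same holds for $y=x$.

Point 3 follows from \eqref{crit} and Theorem \ref{rigid}(1). If $P$ is $\alpha$-regular at $x$, its density near $x$ equals $f$ almost everywhere, hence everywhere by continuity. Its blow-ups at $x$ are then flat, so $x\notin\Sigma$. It remains to study a fixed $x_0\in S\setminus\Sigma$.

\emph{Step 2: the excess.} We work with centers in $\B(x_0,r_0)$ and radii at most $r_0$, where $r_0$ is small. Let $\Gamma=\{b=0\}$. If $x_j\to x$ and $b(x_j)\to0$, then \eqref{B} gives $f_h(x)\to f(x)/2$, so $x\in\Gamma$. In particular $\Gamma$ is closed.

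If $b(x)>0$ is small, $\nu_{x,b(x)}$ is close to a half-plane whose edge is at distance $1$ from the origin. By \eqref{bconv} there is $x'\in S$ with $\|x'-x\|\le\frac32b(x)$ and $b(x')\le b(x)/4$. Iterating, we find $b_0>0$ such that
\begin{equation}\label{gam}
\dist(x,\Gamma)\le2b(x)\qquad\text{whenever }b(x)\le b_0.
\end{equation}
Define
$$E(x,h)=\min_{\Pi,\eta}\ \sup_{y\in S\cap\B(x,h)}\Big\{\frac{\|\Pi^\perp(y-x)\|^2}{h^2}+|f(y)-f(x)|+1_\Gamma(x)\frac{|b(y)-\langle\eta,y-x\rangle|}h\Big\}.$$
Here $\Pi$ runs over orthogonal projections of rank $k$, and $\eta$ over unit vectors in the range of $\Pi$. Let $(\Pi_{x,h},\eta_{x,h})$ be a minimizer. Since all blow-ups are flat, $E(x,h)\to0$ uniformly as $h\to0$. We may thus assume that $E$ is small throughout.

Let $\B(y,r)\subset\B(x,h)$ with $r\ge h/4$, and put $E=E(x,h)+E(y,r)$. By flatness there are $y_1,\dots,y_k\in S\cap\B(y,r)$ such that the vectors $v_i=2(y_i-y)/r$ are nearly orthonormal. They are within $C\sqrt E$ of both planes. If $x,y\in\Gamma$, then also $\langle\eta_{x,h}-\eta_{y,r},v_i\rangle=O(E)$. In this inner product the components normal to $\Pi_{y,r}$ contribute $O(\sqrt E\cdot\sqrt E)$. Hence
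\begin{equation}\label{comp}
\begin{gathered}
\|\Pi_{x,h}-\Pi_{y,r}\|\le C\sqrt E,\qquad\text{and, if }x,y\in\Gamma,\\
\|\eta_{x,h}-\eta_{y,r}\|\le C\sqrt E,\qquad\|\Pi_{y,r}(\eta_{x,h}-\eta_{y,r})\|\le CE.
\end{gathered}
\end{equation}
Suppose that $E(y,t)\le E_0t^\alpha$ for $r\le t\le R$. Summing over dyadic scales, we obtain for $p\in S\cap\B(y,R)$
\begin{equation}\label{chain}
\begin{gathered}
\|\Pi_{y,R}-\Pi_{y,r}\|\le C\sqrt{E_0}\,R^{\alpha/2},\qquad\|\Pi_{y,r}^\perp(p-y)\|\le C\sqrt{E_0}\,R^{1+\alpha/2},\\
|b(p)-\langle\eta_{y,r},p-y\rangle|\le CE_0R^{1+\alpha}\qquad\text{if }y\in\Gamma.
\end{gathered}
\end{equation}
For the last bound, split $\langle\eta_{y,2t}-\eta_{y,t},p-y\rangle$ along $\Pi_{y,t}$ and $\Pi_{y,t}^\perp$. The two parts are at most $CE_0t^\alpha R$ and $CE_0t^{\alpha/2}R^{1+\alpha/2}$.

In Steps 3 to 5 we prove that
\begin{equation}\label{decay}
E(x,h)\le Ch^\alpha\qquad\text{for }x\in S\cap\B(x_0,r_0/2),\ h\le r_0/2.
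\end{equation}

\emph{Step 3: rescaling at the worst scale.} We follow the scaling method of \cite{simon}. Let $\tau(x)=r_0-\|x-x_0\|$. For $\rho>0$, let $A(\rho)<\infty$ be the supremum of $E(x,h)/(\rho+h/\tau(x))^\alpha$ over $x\in S$ and $0<h\le\tau(x)$. It suffices to show that $A$ is bounded.

Suppose that $A(\rho_j)\to\infty$, and choose $(x_j,h_j)$ attaining at least half of the supremum. Put $\eps^2=\eps_j^2=E(x_j,h_j)$. Then $(h_j/\tau(x_j))^\alpha=o(\eps^2)$, so $h_j\to0$ and $\eps\to0$. We pass to subsequences without further mention.

Let $\nu_j=\nu_{x_j,h_j}$. Denote by $S_j,\Gamma_j,b_j,E_j$ the rescaled objects, where $b$ is rescaled as a length. Define $g_j$ by $f(x_j+h_jp)/f(x_j)=1+\eps^2g_j(p)$, and put $R_j=\eps^{-1/2}$. For $p\in S_j$ and $\|p\|,h\le100R_j$, the choice of $(x_j,h_j)$ and \eqref{B} give
\begin{gather}
E_j(p,h)\le C\eps^2(1+h)^\alpha,\qquad|g_j(p)|\le C(1+\|p\|)^\alpha,\label{Ej}\\
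f_h^{\nu_j}(p)=(1+\eps^2g_j(p))\,\Phi(b_j(p)/h)+o(\eps^2)h^\alpha.\label{Bj}
\end{gather}
Rotate so that $\Pi_{0,1}$ is the projection $\pi$ onto $\R^k$, and write $p=(x,\eps z)$. By \eqref{comp} and \eqref{chain}, for $p\in S_j$ and $\|p\|,t\le20R_j$,
\begin{equation}\label{tilt}
\|\Pi_{p,t}-\pi\|\le C\eps\big((1+\|p\|+t)^{\alpha/2}+\log_+(1/t)\big),\qquad\|z\|\le C(1+\|x\|)^{1+\alpha/2}.
\end{equation}
In particular $S_j'=S_j\cap\B(0,5R_j)$ is within $o(1)$ of $\R^k$.

We now approximate $b_j$ by a function $\ell_j$ on $\R^k$. If $\dist(0,\Gamma_j)>10R_j$, then $b_j\ge R_j$ on $S_j'$ by \eqref{gam}. In this case we put $\ell_j=+\infty$ and $\omega_j=\eps^2$.

Otherwise let $y\in\Gamma_j$ be nearest to $0$, let $D=1+\|y\|\le1+2b_j(0)$, and let $\eta=\eta_{y,D}$. Then $\|\pi^\perp\eta\|\le C\eps D^{\alpha/2}$, so $\|\pi\eta\|=1-O(\eps^2D^\alpha)$. Rotate $\R^k$ so that $\pi\eta$ points along $e_k$, and put $\ell_j(x)=b_j(0)+x_k$. By \eqref{chain} and \eqref{tilt},
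\begin{equation}\label{ell}
|b_j(p)-\ell_j(x)|\le C\eps^2(D+\|x\|)^{1+\alpha}\qquad\text{on }S_j'.
\end{equation}
Let $\omega_j(\xi)\ge\eps^2$ be the right side of \eqref{ell} evaluated at $\|x\|=4\|\xi\|$.

The limit of $\nu_j$ is flat. It is Lebesgue measure on $H=\{\lim\ell_j\ge0\}$, which is $\R^k$ or a translate of $\{x_k\ge0\}$. We define $I$ and $J$ from this $H$. For bounded $p,p'\in S_j$ at distance $t\le1$, \eqref{Ej} and \eqref{tilt} give $\|z-z'\|\le Ct\log(2/t)$. So, in the coordinates $(x,z)$, the sets $S_j'$ converge locally to the graph of a continuous map $\varphi$ on $H$. It satisfies $\varphi(0)=0$ and has the growth required in Lemma \ref{liou}.

Let $w_j$ be the image under $\pi$ of $\nu_j$ restricted to $S_j'$. Put $U_j(\cdot,s)=G_s*w_j$ and $I_j(\cdot,s)=\Phi(\ell_j/\sqrt s)$. Expand the factor $e^{-\eps^2\|z-z'\|^2/2s}$ in the kernel. The mass outside $S_j'$ contributes $o(\eps^2)$. If $p_j\in S_j'$ has coordinates $(\xi_j,z_j)\to(x,\varphi(x))$, we get
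\begin{equation}\label{exp}
f_h^{\nu_j}(p_j)=U_j(\xi_j,s)-\eps^2Q_\varphi(x,s)+o(\eps^2),
\end{equation}
locally uniformly in $s=h^2>0$.

\emph{Step 4: compactness of $(U_j-I_j)/\eps^2$.} The hypothesis gives information only on the support, and we need this function on all of $\R^k$. We first show that the projected support has no large holes. For large $j$,
\begin{equation}\label{cover}
\dist(\xi,\pi S_j')\le\eps^5\qquad\text{if }\|\xi\|\le R_j\text{ and }\ell_j(\xi)\ge3\omega_j(\xi).
\end{equation}
Suppose not, and let $p\in S_j'$ minimize $r=\|\pi p-\xi\|$, so that $\eps^5<r\le\|\xi\|$. Blow up at $p$ at scale $r$. The limit is flat, and by \eqref{Ej} and \eqref{tilt} it is carried by $\R^k$. Its support avoids the open unit ball centered at $u=\lim(\xi-\pi p)/r$. So it is the half-space $\{\langle\cdot,u\rangle\le0\}$.

By \eqref{bconv}, $b_j(p)=o(r)$, which is impossible if $\ell_j=\infty$. Also, there is $p'\in S_j'$ with $\pi p'=2\pi p-\xi+o(r)$ and $b_j(p')=r+o(r)$. Then \eqref{ell} gives
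$$\ell_j(\xi)=2\ell_j(\pi p)-\ell_j(\pi p')+o(r)\le3\omega_j(\xi)-r+o(r),$$
a contradiction. This proves \eqref{cover}.

Let $\chi_j$ be the signed measure with density $\eps^{-2}(U_j-I_j)(\cdot,\eps^6)$. We bound its negative part $\chi_j^-$ on $\B(0,R_j)$ by considering three regions.
\begin{itemize}
\item Where $\ell_j\ge3\omega_j$, take $p\in S_j'$ with $\|\pi p-\xi\|\le\eps^5$. Then $b_j(p)\ge\eps^2$. Projection decreases distances, and $f_{\eps^3}^{\nu_j}$ is $C\eps^{-3}$-Lipschitz. So \eqref{Bj} gives
$$U_j(\xi,\eps^6)\ge f^{\nu_j}_{\eps^3}(p)-C\eps^2\ge1-C\eps^2(1+\|\xi\|)^\alpha.$$
\item Where $\ell_j\le-3\omega_j$, we have $I_j(\xi,\eps^6)\le\Phi(-1/\eps)\le\eps^2$.
\item On the remaining strip, $D\le C(1+\|\xi\|)$. So the strip meets $\B(0,R)$ in volume at most $C\eps^2R^{k+\alpha}$ for $R\ge1$.
\end{itemize}
Thus $\chi_j^-(\B(0,R))\le CR^{k+\alpha}$ for $1\le R\le R_j$. Outside $\B(0,R_j)$ its density is at most $\eps^{-2}$. For fixed $s\ge1$ it follows that $G_s*\chi_j^-(0)\le Cs^{\alpha/2}+o(1)$. On the other hand, \eqref{Bj} and \eqref{exp} at $p=0$ give
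$$G_s*\chi_j(0)=Q_\varphi(0,s)+o(1)\le Cs^{\alpha/2}+o(1).$$
Hence $G_s*|\chi_j|(0)\le Cs^{\alpha/2}+o(1)$ for every $s\ge1$. So $\chi_j$ converges to a signed measure $\chi$ with $G_s*|\chi|(0)\le Cs^{\alpha/2}$, and $\eps^{-2}(U_j-I_j)$ converges locally uniformly to $W=G_s*\chi$. Differentiating the kernel shows that $W$ satisfies the bounds in Lemma \ref{liou}.

\emph{Step 5: the contradiction.} Let $p_j$ be as in \eqref{exp}. If $H\ne\R^k$, put $\beta_j=(b_j-\ell_j\circ\pi)/\eps^2$, which is locally bounded by \eqref{ell}. If $H=\R^k$, then $b_j(0)\to\infty$, and the Gaussian decay of $\Phi'$ gives $\Phi(b_j(p_j)/h)=I_j(\xi_j,s)+o(\eps^2)$. In that case put $\beta_j=0$.

Compare \eqref{Bj} with \eqref{exp}. Every limit point $(g,\beta)$ of $(g_j(p_j),\beta_j(p_j))$ satisfies \eqref{lin} at $x$, for all $s$. This determines the limit point, since $I(x,\cdot)$ and $J(x,\cdot)$ are linearly independent when $H\ne\R^k$. So $g_j$ and $\beta_j$ converge locally uniformly to functions $g$ and $\beta$ which satisfy \eqref{lin} and vanish at $0$.

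After a translation, Lemma \ref{liou} gives $g=0$ and $\varphi(x)=Bx$. Use the plane $V=\{(x,\eps Bx)\}$ in the definition of $E_j(0,1)$. The first two terms are $o(\eps^2)$.

If $x_j\in\Gamma$, then $H=\{x_k\ge0\}$ and $\beta(x)=\langle c,x\rangle$, with $2c_k=\|Be_k\|^2$. Let $\eta\in V$ represent the linear form $(x,\eps Bx)\mapsto x_k+\eps^2\langle c,x\rangle$. Then
$$\|\eta\|^2=1+\eps^2(2c_k-\|Be_k\|^2)+O(\eps^4)=1+O(\eps^4).$$
Since $\pi^\perp\eta=O(\eps)$, we have $b_j(p)=\langle\eta,p\rangle+o(\eps^2)$ on $S_j\cap\B(0,1)$. So the third term is also $o(\eps^2)$. This contradicts $E_j(0,1)=\eps^2$ and proves \eqref{decay}.

\emph{Step 6: the manifold and its boundary.} By \eqref{decay}, $f$ is $\C^\alpha$ near $x_0$. By \eqref{comp} and \eqref{chain}, $\Pi_{x,h}$ and $\eta_{x,h}$ (the latter for $x\in\Gamma$) have limits $\Pi_x$ and $\eta_x$ as $h\to0$. These limits are $\C^{\alpha/2}$ in $x$, and for $p\in S$,
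\begin{equation}\label{fin}
\begin{gathered}
\|\Pi_x^\perp(p-x)\|\le C\|p-x\|^{1+\alpha/2},\\
|b(p)-\langle\eta_x,p-x\rangle|\le C\|p-x\|^{1+\alpha}\qquad(x\in\Gamma).
\end{gathered}
\end{equation}
Take $x_0=0$ and $\Pi_0=\pi$. Near $0$, $S$ is a Lipschitz graph over a closed set $F\subset\R^k$. By Whitney's extension theorem \cite[Chapter VI]{stein}, the graphing map extends to a $\C^{1,\alpha/2}$ map $\varphi$.

We claim that $\partial F=\pi\Gamma$ near $0$. The points of $\partial F$ touched by an open ball disjoint from $F$ are dense in $\partial F$. At the corresponding points $x\in S$, a blow-up cannot fill the range of $\Pi_x$, so $b(x)=0$. As $\Gamma$ is closed, $\partial F\subset\pi\Gamma$. The reverse inclusion follows from \eqref{fin} and $b\ge0$. In particular, if $0\notin\Gamma$, then $F$ is a neighborhood of $0$.

Suppose that $0\in\Gamma$, with $\eta_0=e_k$. For $x,y\in\Gamma$, \eqref{fin} gives $|\langle\eta_x,y-x\rangle|\le C\|y-x\|^{1+\alpha}$. So the chords of $\partial F$ near $0$ are almost orthogonal to $e_k$. Write $u=(u',u_k)$. Near $0$, the cone $\{u_k<-\|u'\|\}$ avoids $F$. The cone $\{u_k>\|u'\|\}$ avoids $\partial F$, and it meets $F$ because the blow-up at $0$ is $\{u_k\ge0\}$. It is therefore contained in $F$.

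Hence each line parallel to $e_k$ near $0$ meets $\partial F$ exactly once, and $F=\{u_k\ge\theta(u')\}$ for a Lipschitz function $\theta$. The linear form $u\mapsto\langle\eta_x,(u,\nabla\varphi(\pi x)u)\rangle$ is $\C^{\alpha/2}$ in $x\in\Gamma$, and it is $O(\|u\|^{1+\alpha/2})$ on the chords of $\partial F$ issuing from $\pi x$. So $\theta\in\C^{1,\alpha/2}$, and $\eta_x$ is the vector in Definition \ref{reg}. This proves conditions 1 and 2 of that definition.

At interior points, $P(\B(x,r))/\mathcal H^k(S\cap\B(x,r))\to f(x)$. Together with $P(\Gamma)=0$, this shows that $f$ is the density of $P$. The formula for $b$ follows from \eqref{fin} and from \eqref{foot}, applied at the nearest boundary point. \qed

\medskip\noindent\textit{Proof of Theorem \ref{spur}}

Put $f^*(x)=\limsup_{y\to x,\,h\to0}f_h(y)$, where $y$ ranges over $\R^d$. Since $h^kf_h$ is increasing and $h_{n+1}/h_n\to1$, we may restrict $h$ to the values $h_n$. By Lemma \ref{bias}, almost surely $f^*(x)=\limsup_{y\to x,\,n\to\infty}\hat f_n(y)$ for all $x$. Clearly $f^*=0$ off $S$. So the spurious points are the points of $S$ where $f^*>f$.

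Let $x\in S\setminus\Sigma$, $y_j\to x$ and $t_j\to0$, and let $x_j\in S$ be nearest to $y_j$. Along a subsequence with $\|y_j-x_j\|/t_j\to\infty$, the upper mass bound gives $f_{t_j}(y_j)\to0$. Along a subsequence where this ratio is bounded, $\limsup f_{t_j}(y_j)\le f(x)$, because the blow-ups are flat and flat measures satisfy $f_1^\nu\le1$. Thus $f^*(x)\le f(x)$.

Conversely, suppose that $f^*(x)\le f(x)$. Then every blow-up with $x_j\to x$ satisfies $f_h^\nu\le1$ on $\R^d$ for all $h$. By Theorem \ref{rigid}(3) and \eqref{crit}, $x\notin\Sigma$. \qed

\medskip\noindent\textit{Proof of Theorem \ref{main}}

Assume 1. If $x\in\Sigma$, the previous proof shows that consistency fails for every $\lambda$ in the nonempty interval $(f(x),f^*(x))$. So $\Sigma=\emptyset$, and Theorem \ref{converse} gives 2. For $k\le2$, that theorem gives 2 from $(C_\alpha)$ alone.

Assume 2. Then $(C_\alpha)$ holds by Theorem \ref{direct}, and $\Sigma=\emptyset$. For each $\lambda>0$ the sets $\hat L_n(\lambda)$ are eventually contained in a fixed ball, and by Theorem \ref{spur} there are no spurious points. So they are eventually contained in any given neighborhood of $L_f(\lambda)$, and they are eventually empty if $L_f(\lambda)$ is.

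Now exclude the countably many values taken by $f$ at its local maxima. For any other $\lambda$, the points of $S\setminus\partial S$ with $f>\lambda$ are dense in the compact set $L_f(\lambda)$. By $(C_\alpha)$, each of them eventually belongs to $\hat L_n(\lambda)$. Hence $d_H(\hat L_n(\lambda),L_f(\lambda))\to0$ a.s. \qed

\medskip\noindent\textit{Proof of Proposition \ref{cone}}

The set $\Lambda\cap\{\|x\|=1\}$ is a two-dimensional sphere of diameter $\sqrt2$. As in \cite{nimer}, we use Archimedes' theorem: the part of this sphere within Euclidean distance $t\le\sqrt2$ of any of its points has area $\pi t^2$. The same formula holds on the unit hemisphere of $\R^3$, for distances from its pole.

The distance from $x\ne0$ to $\rho u$, where $\|u\|=1$, depends only on $\|x\|$, $\rho$ and the distance from $u$ to $x/\|x\|$. Integrating in polar coordinates, we see that distances from $x\in\Lambda$ are distributed on $\Lambda$ as distances from $\|x\|e_3$ are on $\{x_3\ge0\}\subset\R^3$. The case $x=0$ follows by continuity. This proves the first claim.

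For the second, let $f$ be the constant density, and let $b(x)$ be the smaller of $\|x\|$ and the distance to the rim $\Lambda\cap\{x_4=1\}$. For $\|x\|\le1/2$, the truncation changes $f_h(x)$ by an exponentially small amount. For $\|x\|>1/2$, the proof of Theorem \ref{direct} applies. So \eqref{B} holds, and $(C_\alpha)$ follows from Lemma \ref{bias}. The vertex is the only point at which the distribution is not $\alpha$-regular. \qed

\end{document}
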